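\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{\LARGE \bf Losslessness of the Covariance Steering Relaxation via\\ a Rank-One Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, elementary proof that the semidefinite relaxation of discrete-time covariance steering is lossless.
As in the original theorems of Liu, Rapakoulias and Tsiotras, the state matrices are invertible, the control weights are positive definite, and the state covariances are nonsingular.
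If the relaxation has slack, a nonzero solution of $n$ homogeneous linear equations, where $n$ is the state dimension, yields a rank-one update that lowers the control covariance and changes no state covariance.
This one step covers equality and inequality terminal conditions, with or without state and control chance constraints, and it uses no duality or constraint qualification.
We then show that, for singular state matrices, an optimal solution with nonsingular state covariances can still be replaced by one without slack.
\end{abstract}

\section{Introduction}

Assigning the state covariance of a linear system by feedback goes back to Hotz and Skelton \cite{hotz}.
The finite-horizon version, Covariance Steering (CS), was studied in continuous time in \cite{chen} and in discrete time in \cite{bakolas}, and chance constraints were added in \cite{okamoto}.
In discrete time, the problem becomes a semidefinite program once the equation for the control covariance is relaxed to a matrix inequality \cite{balciW,balciM,liu}.
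The relaxation is called lossless if this inequality holds with equality at the optimum.
Losslessness was proved for a terminal equality condition by Liu, Rapakoulias and Tsiotras \cite{liu}, and for a terminal inequality condition and for chance constraints by Rapakoulias and Tsiotras \cite{rt}.

Earlier proofs follow two routes.
The first goes through the dual problem.
In \cite{liu,rt}, the optimality conditions show that the multiplier of the relaxed constraint is nonsingular, and complementary slackness then removes the slack.
This requires the multipliers to exist.
In \cite{liu}, their existence is derived from Slater's condition, which in turn rests on a covariance reachability theorem; later extensions assume strict feasibility \cite{handsoff,jump}.
Balci and Bakolas \cite[Theorem~3]{balciW}, \cite[Proposition~2]{balciM} first freeze the state covariances, and then apply complementary slackness to the remaining one-step problem.

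The second route is to discard the slack and propagate the smaller covariances that result.
It appears in \cite[Proposition~1]{balciM} and, for history-dependent policies under chance constraints, in the recent work of Kumagai and Oguri \cite{markov}.
It needs no duality, but it changes the later state covariances, so it does not handle a terminal equality condition.
A descent argument is also given in \cite[Theorem~3]{pilipovsky}.
It relies on the relaxed variables entering only the matrix inequalities and the cost, whereas here they also enter the covariance dynamics.

This paper makes two contributions.
The main one is a single proof of all three losslessness theorems stated in \cite{rt}, in the same setting: invertible state matrices, positive definite control weights and nonsingular state covariances.
We freeze the state covariances, as in \cite{balciW}, and write down a cheaper feasible point explicitly.
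The only substantive fact used is that a homogeneous linear system with more unknowns than equations has a nonzero solution.
To our knowledge, this argument is new.
Second, we show that, without invertibility of the state matrices, every feasible point with nonsingular state covariances can be replaced by one that has no slack and no greater cost.

\section{Problem Statement}

For $k=0,\dots,N-1$, consider the system
\begin{equation*}
x_{k+1}=A_kx_k+B_ku_k+D_kw_k,
\end{equation*}
with $x_k\in\R^n$ and $u_k\in\R^p$.
The vectors $x_0,w_0,w_1,\dots$ are independent, and each $w_k$ has zero mean and identity covariance.
Write $\mu_k$ and $\Sigma_k$ for the mean and covariance of $x_k$.
Under the feedback law $u_k=K_k(x_k-\mu_k)+v_k$, they satisfy
\begin{subequations}
\begin{align}
\mu_{k+1}&=A_k\mu_k+B_kv_k, \label{mean}\\
\Sigma_{k+1}&=(A_k+B_kK_k)\Sigma_k(A_k+B_kK_k)\T+D_kD_k\T. \label{cov}
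\end{align}
\end{subequations}
The control has covariance $Y_k=K_k\Sigma_kK_k\T$, and the expected quadratic cost is $J=J_\mu+J_\Sigma$, where
\begin{align*}
J_\mu&=\sum_{k=0}^{N-1}\big(\mu_k\T Q_k\mu_k+v_k\T R_kv_k\big),\\
J_\Sigma&=\sum_{k=0}^{N-1}\big(\tr(Q_k\Sigma_k)+\tr(R_kY_k)\big).
\end{align*}
Throughout, $Q_k\succeq0$ and $R_k\succ0$.
The initial covariance is $\Sigma_0=\Sigma_i\succeq 0$, and the terminal condition is one of
\begin{equation}\label{terminal}
\Sigma_N=\Sigma_f \qquad\text{or}\qquad \Sigma_N\preceq\Sigma_f .
\end{equation}
Without chance constraints, the mean is steered separately, and what remains is the nonconvex problem
\begin{equation}\label{nlp}
\min_{\Sigma_k,K_k}\ J_\Sigma \quad\text{subject to \eqref{cov}, \eqref{terminal} and } \Sigma_0=\Sigma_i .
\end{equation}

\section{Unconstrained Covariance Steering}

Set $U_k=K_k\Sigma_k$, and collect the joint covariance of the state and the control in the matrix
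\begin{equation*}
X_k=\begin{bmatrix}\Sigma_k&U_k\T\\ U_k&Y_k\end{bmatrix}.
\end{equation*}
The relaxation of \cite{liu,rt} treats $U_k$ and $Y_k$ as free variables:
\begin{subequations}\label{sdp}
\begin{equation}
\min_{\Sigma_k,U_k,Y_k}\ J_\Sigma
\end{equation}
subject to $\Sigma_0=\Sigma_i$, to \eqref{terminal} and, for $k=0,\dots,N-1$, to
\begin{align}
&X_k\succeq0, \label{lmi}\\
&\Sigma_{k+1}=\begin{bmatrix}A_k&B_k\end{bmatrix}X_k\begin{bmatrix}A_k&B_k\end{bmatrix}\T+D_kD_k\T. \label{dyn}
\end{align}
\end{subequations}
Every feasible point of \eqref{nlp} gives a feasible point of \eqref{sdp} with the same cost.
When $\Sigma_k\succ0$, define
\begin{equation*}
C_k=U_k\Sigma_k^{-1}U_k\T-Y_k .
\end{equation*}
Then $X_k$ is congruent to $\blkdiag(\Sigma_k,-C_k)$.
Hence \eqref{lmi} is equivalent to $C_k\preceq0$, and
\begin{equation}\label{rank}
\rank X_k=n+\rank C_k .
\end{equation}
Losslessness means that $C_k=0$, so the task is to exclude $\rank X_k>n$.
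The following lemma does this.

\begin{lemma}\label{lem}
Let $A\in\R^{n\times n}$ be invertible, let $B\in\R^{n\times p}$, and let
$X=\left[\begin{smallmatrix}\Sigma&U\T\\ U&Y\end{smallmatrix}\right]\succeq0$ have rank greater than $n$.
Then there are arbitrarily small $\xi\in\R^n$ and $\eta\in\R^p$, with $\eta\neq0$, such that the update
\begin{equation}\label{update}
U'=U-\eta\xi\T,\qquad Y'=Y-\eta\eta\T
\end{equation}
keeps $X$ positive semidefinite and does not change $[A\ \ B]\,X\,[A\ \ B]\T$.
\end{lemma}

\begin{proof}
Write $X=LL\T$, where the columns of $L$ are linearly independent.
There are more than $n$ of them, so the $n$ equations $[2A\ \ B]\,Lc=0$ have a solution $c\ne0$.
Scale it so that $\|c\|\le1$, as small as desired, and put
\begin{equation*}
z=\begin{bmatrix}\xi\\ \eta\end{bmatrix}=Lc\neq0,\qquad z_0=\begin{bmatrix}\xi\\ 0\end{bmatrix}.
\end{equation*}
Then $2A\xi+B\eta=0$.
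Since $A$ is invertible and $z\neq0$, this forces $\eta\neq0$.
The updated matrix is
\begin{equation*}
X'=X-zz\T+z_0z_0\T=L(I-cc\T)L\T+z_0z_0\T\succeq0 .
\end{equation*}
Finally, $[A\ \ B]\,z=-A\xi$ and $[A\ \ B]\,z_0=A\xi$, so the terms $-zz\T$ and $z_0z_0\T$ cancel in $[A\ \ B]\,X'\,[A\ \ B]\T$.
\end{proof}

In words, a joint covariance of rank greater than $n$ has a rank-one component in which the control only turns $A\xi$ into $-A\xi$.
A covariance cannot detect this change of sign, so that part of the control can be switched off.

\begin{theorem}\label{thm1}
Let every $A_k$ be invertible.
With either terminal condition in \eqref{terminal}, every optimal solution of \eqref{sdp} has $\rank X_k\le n$ for $k=0,\dots,N-1$.
If it has $\Sigma_k\succ0$ for these $k$, then every $C_k$ is zero, and the gains $K_k=U_k\Sigma_k^{-1}$ are optimal for \eqref{nlp}.
\end{theorem}

\begin{proof}
Suppose that $\rank X_k>n$ for some $k$, and apply Lemma~\ref{lem} to $A_k$, $B_k$ and $X_k$.
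The update preserves \eqref{lmi} and \eqref{dyn}, and it changes no state covariance, so the new point is feasible.
Its cost is lower by $\eta\T R_k\eta>0$, which contradicts optimality.

If $\Sigma_k\succ0$, then \eqref{rank} now gives $C_k=0$, that is, $Y_k=K_k\Sigma_kK_k\T$.
Thus \eqref{dyn} becomes \eqref{cov}.
The gains are therefore feasible for \eqref{nlp} and attain the optimal value of its relaxation.
\end{proof}

\begin{remark}
Theorem~\ref{thm1} contains Theorems~1 and~2 of \cite{rt}.
There, \eqref{lmi} is written as $C_k\preceq0$, which presupposes $\Sigma_k\succ0$.
Such points form a relatively open subset of the feasible set of the convex problem \eqref{sdp}, so a minimizer among them also minimizes \eqref{sdp}.
If $\Sigma_i\succ0$ and every $D_kD_k\T\succ0$, then \eqref{dyn} makes $\Sigma_k\succ0$ automatic.

Moreover, \eqref{sdp} has an optimal solution whenever it is feasible, because its sublevel sets are compact.
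Indeed, they are closed, the cost bounds each $Y_k$, and, starting from $\Sigma_0$, bounds on $\Sigma_k$ and $Y_k$ bound $U_k$ by \eqref{lmi} and then $\Sigma_{k+1}$ by \eqref{dyn}.
\end{remark}

\begin{remark}
Perturbing a positive semidefinite matrix along a direction found by counting dimensions is the idea behind the rank bounds of Barvinok and Pataki \cite{barvinok,pataki}, and splitting off a rank-one term with a prescribed property is familiar from \cite{sturm}.
The form of \eqref{update} was suggested by low-rank ADI iterations for Riccati equations \cite{radi}, whose steps keep a residual positive semidefinite; here $-C_k$ plays the role of that residual.
No result of these works is used.
\end{remark}

\section{Constrained Covariance Steering}

Suppose that $x_0$ and the noise are Gaussian, and let $\epsilon_x,\epsilon_u\in(0,1/2]$.
The requirements $\mathbb P(\alpha_x\T x_k\le\beta_x)\ge1-\epsilon_x$ and $\mathbb P(\alpha_u\T u_k\le\beta_u)\ge1-\epsilon_u$ are then equivalent \cite{okamoto} to
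\begin{subequations}\label{chance}
\begin{align}
\Phi^{-1}(1-\epsilon_x)\sqrt{\alpha_x\T\Sigma_k\alpha_x}+\alpha_x\T\mu_k&\le\beta_x,\\
\Phi^{-1}(1-\epsilon_u)\sqrt{\alpha_u\T Y_k\alpha_u}+\alpha_u\T v_k&\le\beta_u,
\end{align}
\end{subequations}
where $\Phi$ is the standard normal distribution function.
To keep the program convex, \cite{rt} bounds the square roots by tangent lines and arrives at constraints of the form
\begin{equation}\label{linear}
\ell\T\Sigma_k\ell+\alpha_x\T\mu_k\le b_x,\qquad e\T Y_ke+\alpha_u\T v_k\le b_u,
\end{equation}
with fixed vectors $\ell,e$ and scalars $b_x,b_u$.

Only one property of these constraints matters.
Call a constraint \emph{input-monotone} if it involves only the variables $\mu_k,v_k,\Sigma_k,Y_k$, and if it remains satisfied when any $Y_k$ is replaced by a matrix $Y_k'$ with $0\preceq Y_k'\preceq Y_k$.
This is the covariance monotonicity of \cite{markov}, required here of the control only.
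The constraints \eqref{chance} and \eqref{linear} are input-monotone.
So is every constraint that does not involve $U_k$ or $Y_k$, including \eqref{mean}, \eqref{terminal} and all other boundary or waypoint conditions on the state.
For any family $\mathcal F$ of input-monotone constraints, consider
\begin{equation}\label{csdp}
\min_{\mu_k,v_k,\Sigma_k,U_k,Y_k} J\quad\text{subject to \eqref{lmi}, \eqref{dyn} and }\mathcal F .
\end{equation}
Its unrelaxed version has the same cost and the same family $\mathcal F$, with $U_k=K_k\Sigma_k$ and $Y_k=K_k\Sigma_kK_k\T$.

\begin{theorem}\label{thm2}
Let every $A_k$ be invertible.
Every local minimizer of \eqref{csdp} has $\rank X_k\le n$ for $k=0,\dots,N-1$, and hence $C_k=0$ whenever $\Sigma_k\succ0$.
If a global minimizer has $\Sigma_k\succ0$ for all these $k$, then its $v_k$ and $K_k=U_k\Sigma_k^{-1}$ are optimal for the unrelaxed problem.
\end{theorem}

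\begin{proof}
The update \eqref{update} changes only $U_k$ and $Y_k$, and $0\preceq Y_k'\preceq Y_k$.
It therefore preserves $\mathcal F$.
Since it can be taken arbitrarily small, the proof of Theorem~\ref{thm1} applies to any local minimizer.
\end{proof}

Theorem~3 of \cite{rt} is the case in which $\mathcal F$ consists of \eqref{mean}, \eqref{linear}, the boundary conditions and $\Sigma_k\succ0$.
Theorem~\ref{thm2} applies equally to the nonconvex constraints \eqref{chance}.

This completes the proof of the results of \cite{rt}.
The same lemma also shows what remains true for singular state matrices.

\begin{theorem}\label{thm3}
Let the matrices $A_k$ be arbitrary.
For every feasible point of \eqref{csdp} with $\Sigma_k\succ0$ for $k=0,\dots,N-1$, there is a feasible point with the same $\mu_k,v_k,\Sigma_k$ and with
\begin{equation*}
Y_k'=U_k'\Sigma_k^{-1}(U_k')\T\preceq Y_k,\qquad k=0,\dots,N-1 .
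\end{equation*}
Its cost is no greater, so it is optimal if the given point is.
\end{theorem}

\begin{proof}
The state covariances stay fixed, so we may treat each $k$ separately and omit the index.
Let $\mathcal K$ be the compact set of matrices $X'\succeq0$ with upper left block $\Sigma$ and lower right block $Y'\preceq Y$.
For $M\in\R^{n\times n}$, let
\begin{equation*}
\mathcal S(M)=\big\{X'\in\mathcal K:\ [M\ \ B]\,(X'-X)\,[M\ \ B]\T=0\big\}.
\end{equation*}
This set is compact and contains $X$.
If $M$ is invertible, then by Lemma~\ref{lem} a minimizer of $\tr Y'$ over $\mathcal S(M)$ has rank at most $n$.
By \eqref{rank}, it satisfies $Y'=U'\Sigma^{-1}(U')\T$.

Now take invertible matrices $M_j\to A$, and one such minimizer for each $j$.
A subsequence of these minimizers converges in $\mathcal K$.
Its limit lies in $\mathcal S(A)$ and still satisfies $Y'=U'\Sigma^{-1}(U')\T$.
Membership in $\mathcal S(A)$ preserves \eqref{lmi}, \eqref{dyn} and $\mathcal F$, and $Y'\preceq Y$ gives $\tr(RY')\le\tr(RY)$.
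\end{proof}

\section{Examples}

Four scalar examples illustrate the update and the role of the hypotheses.
In each, $n=p=N=1$, $B=R=1$ and $Q=0$, the terminal condition is an equality, and the time index is omitted.

First, let $A=1$, $D=0$, $\Sigma_i=1$ and $\Sigma_f=2$.
Then \eqref{dyn} reads $2U+Y=1$, and the feasible point $(U,Y)=(0,1)$ has slack.
Discarding the slack gives $(0,0)$, which misses the target covariance.
Lemma~\ref{lem}, with $L=I$ and $c=(1,-2)\T/\sqrt5$, gives $(2/5,1/5)$ instead, which is feasible and cheaper.

Second, let $A=D=\Sigma_i=\Sigma_f=1$.
The constraints $1+2U+Y=0$ and $U^2\le Y$ leave only the point $(U,Y)=(-1,1)$.
With multipliers $\lambda$ for the equation and $m$ for the inequality, stationarity in $U$ and in $Y$ requires
\begin{equation*}
2\lambda-2m=0,\qquad 1+\lambda-m=0,
\end{equation*}
which is impossible.
A proof through multipliers thus needs a further hypothesis, such as the condition $\Sigma_f\succ DD\T$ imposed in \cite{liu}.
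Theorem~\ref{thm1} covers this instance as it stands.

Third, let $A=D=0$ and $\Sigma_i=\Sigma_f=1$.
Then $Y=1$ and every $U\in[-1,1]$ is optimal, but $C=0$ only for $U=\pm1$.
Invertibility therefore cannot be dropped from Theorem~\ref{thm1}, although an optimal solution without slack exists, as Theorem~\ref{thm3} asserts.

Last, let $A=1$, $D=0$, $\Sigma_i=0$ and $\Sigma_f=1$.
The point $(U,Y)=(0,1)$ is feasible for \eqref{sdp}, yet no gain moves the covariance away from zero, so \eqref{nlp} is infeasible.
Hence the recovery of a feedback law can fail when a state covariance is singular.

\begin{thebibliography}{99}

\bibitem{hotz}
A.~Hotz and R.~E. Skelton, ``Covariance control theory,'' {\em International Journal of Control}, vol.~46, pp.~13--32, 1987.

\bibitem{chen}
Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, part~{I},'' {\em IEEE Transactions on Automatic Control}, vol.~61, pp.~1158--1169, 2016.

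\bibitem{bakolas}
E.~Bakolas, ``Finite-horizon covariance control for discrete-time stochastic linear systems subject to input constraints,'' {\em Automatica}, vol.~91, pp.~61--68, 2018.

\bibitem{okamoto}
K.~Okamoto, M.~Goldshtein, and P.~Tsiotras, ``Optimal covariance control for stochastic systems under chance constraints,'' {\em IEEE Control Systems Letters}, vol.~2, pp.~266--271, 2018.

\bibitem{balciW}
I.~M. Balci and E.~Bakolas, ``Exact {SDP} formulation for discrete-time covariance steering with {Wasserstein} terminal cost,'' arXiv:2205.10740, 2022.

\bibitem{balciM}
I.~M. Balci and E.~Bakolas, ``Covariance steering of discrete-time linear systems with mixed multiplicative and additive noise,'' arXiv:2210.01743, 2022.

\bibitem{liu}
F.~Liu, G.~Rapakoulias, and P.~Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' arXiv:2211.00618, 2022.

\bibitem{rt}
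G.~Rapakoulias and P.~Tsiotras, ``Discrete-time optimal covariance steering via semidefinite programming,'' arXiv:2302.14296, 2023.

\bibitem{handsoff}
N.~Kumagai and K.~Oguri, ``Hands-off covariance steering: Inducing feedback sparsity via iteratively reweighted $\ell_{1,p}$ regularization,'' arXiv:2504.00690, 2025.

\bibitem{jump}
S.~Shrivastava and K.~Oguri, ``Chance-constrained covariance steering for discrete-time {Markov} jump linear systems,'' arXiv:2503.13675, 2025.

\bibitem{markov}
N.~Kumagai and K.~Oguri, ``On the optimality of {Markovian} policies for chance-constrained covariance steering,'' arXiv:2608.22589, 2026.

\bibitem{pilipovsky}
J.~Pilipovsky, ``Free final time adaptive mesh covariance steering via sequential convex programming,'' arXiv:2603.14868, 2026.

\bibitem{barvinok}
A.~I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' {\em Discrete \& Computational Geometry}, vol.~13, pp.~189--202, 1995.

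\bibitem{pataki}
G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' {\em Mathematics of Operations Research}, vol.~23, pp.~339--358, 1998.

\bibitem{sturm}
J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,'' {\em Mathematics of Operations Research}, vol.~28, pp.~246--267, 2003.

\bibitem{radi}
P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, and J.~Saak, ``{RADI}: a low-rank {ADI}-type algorithm for large scale algebraic {Riccati} equations,'' {\em Numerische Mathematik}, vol.~138, pp.~301--330, 2018.

\end{thebibliography}

\end{document}
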